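# On the loss of perfect nearest neighbor classification when the sample size grows with the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** If each observation is replaced by its vector of distances from the training sample, the nearest neighbor classifier can perfectly separate weakly dependent populations that differ in location or scale, as the dimension $d$ grows and the sample size $n$ stays fixed. We let $n$ grow as well, and show that more data can destroy this property. Consider one neighbor, the $l_p$ norms with $p\le 1$, and the usual moment and mixing assumptions. For independent components, perfect classification survives when $n=o(d)$, and this range is sharp. Under slow mixing, arbitrarily slow growth of $n$ can drive the error to one. For identically distributed, independent, light-tailed components and $n\approx e^{\alpha d}$, we show that, outside boundary cases, explicit rate-distortion functions decide the outcome for both the classic and the transformed classifier. For a fixed pair of finitely supported component distributions, the limiting error of both classifiers can alternate between zero and one any prescribed finite number of times as $\alpha$ increases. Finally, we find all sub-Gaussian component distributions that the transformed classifier with the $l_2$ norm recognizes at every rate $\alpha$, against every sub-Gaussian competitor with a different mean or variance. They are exactly the normal and the symmetric two-point distributions.

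**Keywords** HDLSS data · Hermite polynomials · Hubness · Inter-point distances · Large deviations · Rate-distortion function

## 1 Introduction

The nearest neighbor (NN) classifier labels a new observation by a vote among the $k$ closest training observations. Its theory has mainly been built at two extremes. When the dimension $d$ is fixed and the sample size $n$ grows, its limiting error with $k=1$ is at most twice the Bayes risk (Cover and Hart 1967). In the high dimension, low sample size (HDLSS) regime, $n$ is fixed and $d$ grows. Pairwise distances then concentrate, and their limits depend only on locations and scales (Hall et al. 2005). For instance, if the populations are $N_d(\mathbf 0,\mathbf I)$ and $N_d(\mathbf 0,\mathbf I/4)$, almost everything is assigned to the second class, whose members act as hubs (see, e.g., Radovanovic et al. 2010).

Dutta and Ghosh (2016) repaired this defect by representing each observation through its distances from the training observations. They called the resulting classifier NN-TRIPD. For fixed $n$, and the $l_p$ norm with $p\le1$ in the transformed space, they proved under moment and mixing conditions that its error tends to zero whenever the classes differ in location or scale. They left open what happens when $n$ and $d$ increase together.

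One might expect a classifier that is perfect with two observations per class to remain so with more. To see what can go wrong, suppose that all classes are centered. A training point $\mathbf x$ is close to a test point $\mathbf z$ after the transformation only if $\|\mathbf x\|\approx\|\mathbf z\|$. In a small sample, this excludes every class with a different scale. A large sample, however, may contain atypical points of another class that have the right length. We call them *impostors*. If $\|\mathbf x\|=\|\mathbf z\|$, then
$$\|\mathbf z-\mathbf w\|-\|\mathbf x-\mathbf w\|=\frac{2\langle \mathbf x-\mathbf z,\mathbf w\rangle}{\|\mathbf z-\mathbf w\|+\|\mathbf x-\mathbf w\|}.\tag{1}$$
So the points of the right length are again ranked, in effect, by a norm of $\mathbf x-\mathbf z$. Hubs can reappear among them, and a vanishing fraction of impostors can attract almost all test points.

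Several later classifiers share the property of perfect classification for fixed $n$ (see, e.g., Pal et al. 2016; Roy et al. 2022; Ghosh et al. 2024). Ghosh et al. (2026) let $n$ and $d$ grow together to compare one of them with a faster version under margin conditions. The error of the classic NN classifier need not decrease with $n$ (see Devroye et al. 1996). It may decay at different rates over different ranges of $n$ (Yang and Zhang 2025), and it can be worse than chance with one observation per class (Bleakley and Ramdas 2026). Samples of exponential size are standard in lossy source coding (Yang and Kieffer 1998; Dembo and Kontoyiannis 2002), from which we borrow the large deviation method. Biroli and Mézard (2024) studied kernel density estimates on this scale.

In this article, we first find how far the theorem of Dutta and Ghosh extends under its own assumptions (Sect. 2). We then determine the behavior of the classic and the transformed classifiers for samples of exponential size, when the components are independent, identically distributed and light-tailed (Sect. 3). In that setting, we characterize the distributions for which NN-TRIPD is never harmed (Sect. 4). All proofs are given in the Appendix.

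## 2 Distributions with dependent component variables

Throughout, the training sample $\mathcal T$ consists of $n\ge2$ independent observations from each of $J$ classes. The number $J$ is fixed, while $n$ and $k\le n$ may depend on $d$. Put $\delta(\mathbf u,\mathbf v)=\|\mathbf u-\mathbf v\|/\sqrt d$. Given a test point $\mathbf z$, the classic NN classifier ranks the points $\mathbf x\in\mathcal T$ by $\delta(\mathbf z,\mathbf x)$. NN-TRIPD with the $l_p$ norm ranks them by
$$S(\mathbf x)=\frac1n\sum_{\mathbf w\in\mathcal T}|\delta(\mathbf z,\mathbf w)-\delta(\mathbf x,\mathbf w)|^p.\tag{2}$$
The first $k$ points vote, and ties are broken uniformly at random.

We say that a class is *recognized* if a test point from it is correctly classified with probability tending to one as $d\to\infty$. It is *lost* if this probability tends to zero.

We use the assumptions of Hall et al. (2005) and Dutta and Ghosh (2016). In this section the distributions may depend on $d$, provided that the bounds hold uniformly.

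(A1) *The fourth moments of the component variables are uniformly bounded.*

(A2) *The mean vectors and dispersion matrices satisfy $d^{-1}\mathrm{tr}(\boldsymbol\Sigma_j)\to\sigma_j^2>0$ and $d^{-1}\|\boldsymbol\mu_i-\boldsymbol\mu_j\|^2\to\nu_{ij}^2$. For $i\ne j$, either $\nu_{ij}^2>0$ or $\sigma_i^2\neq\sigma_j^2$.*

(A3) *For independent observations $\mathbf U,\mathbf V$ from the same class or from different classes,*
$$|\mathrm{Corr}\{(U_q-V_q)^2,(U_{q'}-V_{q'})^2\}|\le\rho(|q-q'|),$$
*where $\rho(0)=1$ and $\rho(r)\to0$. A correlation involving a constant is read as zero.*

Define $v_d=d^{-1}\sum_{r=0}^{d-1}\rho(r)$. Then $v_d\to0$, and for independent components one can take $v_d=1/d$.

**Theorem 1(a)** *Assume (A1)–(A3), and let $p\in(0,1]$. If $nv_d/k\to0$, then NN-TRIPD recognizes every class.*

This follows from a short concentration argument. The next result shows that its growth condition reflects a real limitation.

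**Theorem 1(b)** *Let $p\in(0,1]$ and $\log n=o(d)$.*

*(i) If $n/(kd)\to\infty$, there are two classes with independent components, satisfying (A1)–(A3), one of which is lost by NN-TRIPD.*

*(ii) If $\epsilon_d\to0$ and $n\epsilon_d/k\to\infty$, there are two classes with bounded components, satisfying (A1) and (A2) and with all correlations for $q\neq q'$ in (A3) of order $O(\epsilon_d)$, both of which are lost by NN-TRIPD.*

In part (ii), (A3) holds with $\rho(r)=O(\sup_{d>r}\epsilon_d)$. Hence the critical order of $n/k$ is $d$ for independent components, and it is $d^\beta$ when $\rho(r)=O(r^{-\beta})$ with $0<\beta<1$. Taking $k=1$ and $\epsilon_d=n^{-1/2}$ shows that, under (A1)–(A3) alone, the error can tend to one however slowly $n$ tends to infinity. In contrast, a value of $k$ proportional to $n$ satisfies the condition of Theorem 1(a) at every sample size.

## 3 Training samples of exponential size

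The impostors in Theorem 1(b) come from heavy tails or long-range dependence. We now exclude both.

(B) *The components of class $j$ are independent with a common non-degenerate distribution $F_j$, which does not depend on $d$, and $\int e^{ty^2}dF_j(y)<\infty$ for some $t>0$. For NN-TRIPD with $p\ne2$, this integral is finite for every $t>0$.*

Let $\mu_j$ and $\sigma_j^2$ be the mean and the variance of $F_j$, so that $\nu_{ij}=|\mu_i-\mu_j|$. Put $\tau_{ij}=(\sigma_i^2+\sigma_j^2+\nu_{ij}^2)^{1/2}$.

If $\log n=o(d)$, Bernstein's inequality and a union bound show that all pairwise distances converge uniformly to the corresponding $\tau_{ij}$. The classic NN classifier then recognizes all classes if $\nu_{ij}^2>|\sigma_i^2-\sigma_j^2|$ for all $i\neq j$. If also $n\to\infty$ and $\mathbf z$ comes from class $i$, then $S(\mathbf x)\to\sum_l|\tau_{il}-\tau_{jl}|^p$ uniformly over $\mathbf x$ in class $j$. So NN-TRIPD recognizes all classes, for any $p>0$, if they differ pairwise in mean or variance. Under these conditions, new behavior can appear only when $n$ is exponentially large.

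### 3.1 The limiting misclassification probability

Let
$$h(y)=\big((y-\mu_1)^2,\ldots,(y-\mu_J)^2\big)^T,\qquad \bar h_i=\int h\,dF_i.$$
For $D\ge0$, define
$$R_{ij}(D)=\sup_{\lambda\ge0,\ \theta\in\Theta}\Big\{\theta^T\bar h_i-\lambda D-\int\log\Big[\int e^{\theta^Th(y)-\lambda(x-y)^2}dF_j(y)\Big]dF_i(x)\Big\},\tag{3}$$
where $\Theta=\{\mathbf 0\}$ for the classic NN classifier and $\Theta=\mathbb R^J$ for NN-TRIPD.

In the first case, $R_{ij}$ is the known rate-distortion function of the source $F_i$ for a random codebook drawn from $F_j$. In the second, it also charges for the requirement that the codeword has the same distance as the test point from every class mean.

We say that $F_j$ *can imitate* $F_i$ if two conditions hold: $h(\mathrm{supp}\,F_i)$ lies in the affine hull of $h(\mathrm{supp}\,F_j)$, and $\bar h_i$ lies in the relative interior of the convex hull of $h(\mathrm{supp}\,F_j)$. This is the case whenever the two supports coincide, in particular for $j=i$, and whenever $F_j$ has support $\mathbb R$.

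**Theorem 2** *Assume (B), $\log n=O(d)$ and $d^{-1}\log(n/k)\to\alpha\in(0,\infty)$. Consider the classic NN classifier or NN-TRIPD with any $p>0$, with the corresponding functions (3).*

*(a) If $R_{ii}(D)<\alpha<\min_{j\ne i}R_{ij}(D)$ for some $D\ge0$, then class $i$ is recognized.*

*(b) If $R_{ij}(D)<\alpha<R_{ii}(D)$ for some $D\geq0$ and some $j$, then class $i$ is lost. For NN-TRIPD, we assume here that $F_j$ can imitate $F_i$.*

Each $R_{ij}$ is convex and non-increasing. So, outside boundary cases, class $i$ is recognized exactly when its own curve descends to the height $\alpha$ before all the others. The answer for NN-TRIPD does not depend on $p$.

For the classic classifier, Theorem 2 is a translation of the random coding estimates cited in Sect. 1. The new step is Lemma 1 in the Appendix. It shows that NN-TRIPD in effect first matches the distances from the class means, to a precision of order $d^{-1/2}$, and then uses the Euclidean distance among the points that remain.

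### 3.2 Alternation between perfect and perfectly wrong classification

Write $K_\lambda F(x)=\int e^{-\lambda(x-y)^2}dF(y)$. For the classic classifier, (3) is determined by the smoothed log-likelihoods $\int\log K_\lambda F_j\,dF_i$. As $\lambda\downarrow0$, these are $-\lambda\tau_{ij}^2+o(\lambda)$, which gives the criterion of Hall et al. (2005). As $\lambda\to\infty$, for distributions with a common finite support, the advantage of the true class tends to a Kullback–Leibler divergence. Both ends can favor the true class while intermediate values do not, and this can happen for both classes at once.

**Theorem 3** *For every $M\ge1$, there are a finitely supported distribution $F_1$ with non-zero mean and numbers $0<\alpha_1<\cdots<\alpha_{2M}$ with the following property. Let $F_2$ be the reflection of $F_1$ about zero, and let $k=1$. Then the misclassification probabilities of the classic NN classifier and of NN-TRIPD, for every $p>0$, converge to*

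- *$0$, if $n\to\infty$ and $\log n=o(d)$;*
- *$1$, if $d^{-1}\log n\to\alpha_r$ with $r$ odd;*
- *$0$, if $d^{-1}\log n\to\alpha_r$ with $r$ even.*

These two classes have bounded independent components, equal variances and different means. This is the most favorable case of the HDLSS theory, and the Bayes risk is exponentially small in $d$. Nevertheless, at certain sample sizes almost every test point from either class has its nearest neighbor in the other class.

## 4 Distributions that are recognized at every rate

Theorem 3 uses a special construction, so one may ask whether typical distributions escape the problem. They do not.

Fix $p>0$, and take $J=2$ and $k=1$. Call a distribution $F_1$ satisfying (B) *safe* if NN-TRIPD recognizes class 1 whenever $d^{-1}\log n\to\alpha\in(0,\infty)$, for every $F_2$ that satisfies (B) and differs from $F_1$ in mean or variance.

**Theorem 4** *A distribution $F_1$ satisfying (B) is safe if and only if it is normal or uniform on two points. For any other $F_1$ satisfying (B), there is a finitely supported $F_2$, with the same mean and a different variance, against which class 1 is lost for all $\alpha$ in a non-empty open interval.*

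For $p=2$, the theorem covers all non-degenerate sub-Gaussian distributions. For $p\ne2$, normal distributions fall outside (B), and only the two-point case remains.

The reason for the characterization is the following. The most dangerous competitor of $F_1$ is a standardized version of the best codebook distribution for compressing $F_1$. So $F_1$ can be safe only if a rescaled copy of itself is an optimal codebook at every distortion level. This is a strong demand, since optimal codebook distributions are often discrete (see Rose 1994). At low rates, a Hermite expansion eliminates all distributions except the normal and the Gauss–Hermite quadrature distributions. At high rates, a finitely supported candidate must be uniform, and the only uniform non-degenerate Gauss–Hermite distribution has two points.

## 5 Concluding remarks

Perfect classification for every fixed sample size does not imply perfect classification when the sample size grows. The transformation based on inter-point distances removes the hubs created by differences in scale, but others remain among the points whose distances from the class means match those of the test point. Under (A1)–(A3) and for $p\le1$, choosing $k$ of larger order than $nv_d$ protects against them.

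Our results are asymptotic and assume equal class sizes. Theorems 2–4 require independent and identically distributed components, and they do not cover sample sizes growing faster than exponentially. Theorem 2 leaves ties and other boundary cases undecided. The stronger tail condition for $p\ne2$ is needed in our proof because a single component of order $\sqrt d$ spoils the normal approximation in Lemma 1. We have not studied the transformation based on average distances, or the generalized distances of Roy et al. (2022).

## Appendix: Proofs and mathematical details

We write "w.h.p." for "with probability tending to one as $d\to\infty$". Under (A2), $\tau_{ij}$ is defined as in Sect. 3, with $\nu_{ii}=0$.

*Proof of Theorem 1(a)* For independent $\mathbf U,\mathbf V$ from classes $i,j$, let $t_{ij}^2=E\delta^2(\mathbf U,\mathbf V)$. Then $t_{ij}\to\tau_{ij}$, and (A1) and (A3) give
$$E\{\delta(\mathbf U,\mathbf V)-t_{ij}\}^2\le \mathrm{Var}\{\delta^2(\mathbf U,\mathbf V)\}/t_{ij}^2=O(v_d).$$
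Let $\eta_d=(nv_d/k)^{1/2}$. Call a training or test point *typical* if the average of these squared deviations, over its distances from the other training points, is at most $\eta_d$. By Markov's inequality, a point is atypical with probability $O(v_d/\eta_d)=O(\eta_dk/n)$. So, w.h.p., $\mathbf z$ is typical and fewer than $k/2$ training points are atypical.

Let $\mathbf z$ and $\mathbf x$ be typical points from classes $i$ and $j$. The inequality $||a+b|^p-|a|^p|\le|b|^p$ and Jensen's inequality give $S(\mathbf x)=s_{ij}+o(1)$ uniformly, where
$$s_{ij}=\frac1n\Big[\tau_{ij}^p+\sum_l(n-1\{l=j\})|\tau_{il}-\tau_{jl}|^p\Big].$$
As in Dutta and Ghosh (2016), we use $\tau_{ij}^p+|\tau_{ii}-\tau_{ij}|^p\ge\tau_{ii}^p$. For $j\ne i$, this yields
$$s_{ij}-s_{ii}\ge\tfrac12\big(|\tau_{ii}-\tau_{ij}|^p+|\tau_{ij}-\tau_{jj}|^p\big),$$
which is positive by (A2).

Thus all typical points of class $i$ precede all typical points of the other classes. If none of the latter is among the first $k$, fewer than $k/2$ votes are wrong. Otherwise, all typical points of class $i$ vote, and there are more than $n-k/2\ge k/2$ of them. □

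*Proof of Theorem 1(b)* Take $d$ even; for odd $d$, append a zero coordinate. Let $B(a,b)$ be the distribution of a vector of independent symmetric signs, multiplied by $a$ in the first half and by $b$ in the second. In both parts, $n\to\infty$.

We begin with (ii). Let the two classes be
$$(1-\epsilon_d)B(2,1)+\epsilon_dB(2,4)\quad\text{and}\quad(1-\epsilon_d)B(4,2)+\epsilon_dB(1,2).$$
Here $\sigma_1^2=5/2$ and $\sigma_2^2=10$. Given the mixture components of $\mathbf U$ and $\mathbf V$, the variables $(U_q-V_q)^2$ are bounded and independent, with variances bounded below. The pair of components takes one fixed value with probability $1-O(\epsilon_d)$. Hence the correlations are $O(\epsilon_d)$.

Let $\mathbf z\sim B(2,1)$. By Hoeffding's inequality, w.h.p. the inner product of any two distinct observations, over either half, is $O(\sqrt{d\log n})$. So, uniformly over such pairs,
$$\delta^2(\mathbf u,\mathbf v)=(\|\mathbf u\|^2+\|\mathbf v\|^2)/d+O(\sqrt{\log n/d}).\tag{4}$$
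Therefore $S(\mathbf x)\to0$ if $\|\mathbf x\|=\|\mathbf z\|$, while $S(\mathbf x)$ stays away from zero otherwise.

Consider $\mathbf x$ with $\|\mathbf x\|=\|\mathbf z\|$. The term $\mathbf w=\mathbf x$ contributes $c_d+O(n^{-1}\sqrt{\log n/d})=c_d+o(d^{-p/2})$ to (2), where $c_d$ does not depend on $\mathbf x$. Put $t_{\mathbf w}^2=(\|\mathbf z\|^2+\|\mathbf w\|^2)/d$. By (1) and (4),
$$d^{p/2}\{S(\mathbf x)-c_d\}=\frac{1+o(1)}n\sum_{\mathbf w\ne\mathbf x}\Big|\frac{\langle\mathbf x-\mathbf z,\mathbf w\rangle}{t_{\mathbf w}\sqrt d}\Big|^p+o(1).$$
Given $\mathbf z$ and $\mathbf x$, the summands are independent and uniformly sub-exponential. By Bernstein's inequality, the normalized sum is within $o(1)$ of its conditional mean for all such $\mathbf x$, w.h.p.

The rare mixture components contribute $O(\epsilon_d)$ to this mean. The main components of both classes have variances proportional to $\omega_q$, where $\omega_q=4$ in the first half and $\omega_q=1$ in the second. The central limit theorem and uniform integrability now give, uniformly in $\mathbf x$,
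$$d^{p/2}\{S(\mathbf x)-c_d\}=c\,V(\mathbf x)^{p/2}+o(1),\qquad V(\mathbf x)=\frac1d\sum_q\omega_q(x_q-z_q)^2,\tag{5}$$
with a constant $c>0$.

We have $V(\mathbf x)\to17$ for points from $B(2,1)$, and $V(\mathbf x)\to25/2$ for the impostors from $B(1,2)$. W.h.p. there are at least $k$ impostors, so class 1 is lost. For $\mathbf z\sim B(4,2)$, both limits are multiplied by four, so class 2 is lost too.

For (i), let class 1 be $B(2,0)$. In class 2, the first half consists of independent signs. Each component in the second half independently equals $\sqrt{3d/2}$ (a spike) with probability $d^{-2}$, and zero otherwise. Assumptions (A1)–(A3) hold, with $\sigma_1^2=2$ and $\sigma_2^2=1/2$.

Let $\mathbf z$ come from class 1. The points of class 2 having the length of $\mathbf z$ are those with exactly one spike. W.h.p. their number is $(1+o(1))n/(2d)\ge k$, and the number of all points with spikes is $O(n/d)$. For $\|\mathbf x\|=\|\mathbf z\|$, each summand in (2) is at most $\delta(\mathbf z,\mathbf x)^p=O(1)$. So the points $\mathbf w$ with spikes contribute $O(1/d)=o(d^{-p/2})$.

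Relation (4) holds whenever one of the two points has no spike. The previous argument therefore gives (5), with $\omega_q=1$ in the first half and $\omega_q=0$ in the second. Now $V(\mathbf x)\to4$ in class 1 and $V(\mathbf x)\to5/2$ for the impostors. Hence class 1 is lost. □

For the next two lemmas, assume the conditions of Theorem 2, and let $\mathbf z$ come from class $i$. Fix $D\geq0$, and put
$$m(\mathbf x)=d^{-1/2}\sum_q\{h(z_q)-h(x_q)\}.$$
Call $\mathbf x$

- *$\epsilon$-close* if $\delta^2(\mathbf z,\mathbf x)\le D+\epsilon$ and $\|m(\mathbf x)\|\le\epsilon$;
- *$\epsilon$-admissible* if $\delta^2(\mathbf z,\mathbf x)\le D+\epsilon$ and $\|d^{-1}\sum_qh(x_q)-\bar h_i\|\le\epsilon$.

For the classic NN classifier, all conditions involving $h$ are omitted, here and below.

**Lemma 1** *For every $\epsilon>0$, there are $\epsilon'>0$ and $s>0$ such that, w.h.p., every $\mathbf x\in\mathcal T$ satisfies*
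$$\mathbf x\text{ is $\epsilon'$-close}\ \Longrightarrow\ d^{p/2}S(\mathbf x)\le s\ \Longrightarrow\ \mathbf x\text{ is $\epsilon$-admissible}.$$

*Proof of Lemma 1* Since $\log n=O(d)$, Chernoff's inequality gives a constant $K$ such that, w.h.p., all observations have squared length at most $Kd$. If $p\ne2$, all their components are also uniformly $o(\sqrt d)$. Further, w.h.p., $\|d^{-1}\sum_qh(z_q)-\bar h_i\|\le d^{-1/4}$.

Let $\mathbf W_l$ be a new observation from class $l$, and put
$$\bar S(\mathbf x)=\sum_lE|\delta(\mathbf z,\mathbf W_l)-\delta(\mathbf x,\mathbf W_l)|^p,$$
with $\mathbf z$ and $\mathbf x$ held fixed. Under the length bounds, each summand in (2) is at most $(4K)^{p/2}$. Hoeffding's inequality, conditional on $\mathbf z$ and $\mathbf x$, shows that w.h.p.
$$\max_{\mathbf x\in\mathcal T}|S(\mathbf x)-\bar S(\mathbf x)|\le n^{-1/3}=o(d^{-p/2}).$$

Consider deterministic sequences $\mathbf z,\mathbf x$ satisfying the bounds in the first paragraph, with $\delta^2(\mathbf z,\mathbf x)\to D'$ and $m(\mathbf x)\to m\in[-\infty,\infty]^J$. We claim that
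$$d^{p/2}\bar S(\mathbf x)\to f(m,D'):=\sum_l\tau_{il}^{-p}E\big|m_l/2+\sigma_l\sqrt{D'}N\big|^p,\tag{6}$$
where $N$ is standard normal. To see this, write
$$\sqrt d\{\delta(\mathbf z,\mathbf W_l)-\delta(\mathbf x,\mathbf W_l)\}=\frac{m_l(\mathbf x)+2\xi}{\delta(\mathbf z,\mathbf W_l)+\delta(\mathbf x,\mathbf W_l)},\qquad\xi=\frac{\langle\mathbf x-\mathbf z,\mathbf W_l-\mu_l\mathbf 1\rangle}{\sqrt d}.\tag{7}$$
The variable $\xi$ is centered and uniformly sub-Gaussian, and its variance tends to $\sigma_l^2D'$.

If $m_l$ is infinite, (7) diverges in probability, and (6) follows from Fatou's lemma. Otherwise, the denominator tends to $2\tau_{il}$ in probability. It is below $\tau_{il}/2$ only with exponentially small probability, and (7) is always $O(\sqrt d)$. So we may replace the denominator by its limit in the $p$-th moment. For $p=2$, (6) follows from the variance of $\xi$. For $p\neq2$, it follows from the Lindeberg theorem and uniform integrability.

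The function $f$ is continuous at finite $m$. By symmetry and unimodality of the normal density, $f(m,D')\ge f(0,D')=cD'^{\,p/2}$ with $c>0$. Take $s=c(D+\epsilon/2)^{p/2}$. Choose $\epsilon'$ so that $f(m,D')<s$ whenever $\|m\|\le\epsilon'$ and $D'\le D+\epsilon'$. Note also that $f(m,D')\le s$ forces $m$ to be finite and $D'\le D+\epsilon/2$. If either implication failed for infinitely many $d$ on the events above, a convergent subsequence would contradict (6). □

We need another form of (3). Let $W$ range over the distributions of $(X,Y)$ with $X\sim F_i$, and let KL denote the Kullback–Leibler divergence. Then
$$R_{ij}(D)=\lim_{\epsilon\downarrow0}\inf\big\{\mathrm{KL}(W\|F_i\otimes F_j):\ \|E_Wh(Y)-\bar h_i\|\le\epsilon,\ E_W(X-Y)^2\le D+\epsilon\big\}.\tag{8}$$

Indeed, by (B), a finite divergence makes these expectations finite. The infimum of the divergence subject to $E_Wh(Y)=u$ and $E_W(X-Y)^2\le D$ is a proper convex function of $(u,D)$. By the Gibbs variational principle, applied conditionally on $X$, its conjugate at $(\theta,-\lambda)$ is the iterated integral in (3) if $\lambda\ge0$, and is infinite otherwise. The biconjugate of a proper convex function is its lower semicontinuous hull (Rockafellar 1970, Theorem 12.2), which gives (8).

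**Lemma 2** *(a) Suppose that $R_{ij}(D)<\alpha$ and, for NN-TRIPD, that $F_j$ can imitate $F_i$. Then, for every $\epsilon>0$, class $j$ contains at least $k$ training points that are $\epsilon$-close, w.h.p.*

*(b) If $R_{ij}(D)>\alpha$, then for some $\epsilon>0$, class $j$ contains fewer than $k/(2J)$ training points that are $\epsilon$-admissible, w.h.p.*

*Proof of Lemma 2* For (b), choose $\lambda,\theta$ that make the expression in (3) larger than $\alpha$. Let $\ell(x)$ be the logarithm in (3). It is bounded below by an integrable function by Jensen's inequality, so it is integrable. Given $\mathbf z$, a point of class $j$ is $\epsilon$-admissible with probability at most
$$\exp\Big\{\sum_q\ell(z_q)-d(\theta^T\bar h_i-\lambda D)+d\epsilon(\lambda+\|\theta\|)\Big\}.$$
For small $\epsilon$, this is w.h.p. at most $e^{-\alpha'd}$ for some $\alpha'>\alpha$. Markov's inequality proves (b).

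For (a), we first make a construction. By the imitation condition, there are finitely many support points of $F_j$ whose $h$-values have a convex hull containing a relative neighborhood of $\bar h_i$. Replace each point by $F_j$ conditioned on a short interval around it, and take mixtures. We obtain a relative neighborhood $U$ of $\bar h_i$ and a constant $C\geq1$ with the following property. Every $u\in U$ is the mean of $h$ under a distribution $G_u$ on $[-C,C]$ with $dG_u/dF_j\le C$.

Fix $\alpha'\in(R_{ij}(D),\alpha)$. Choose a small $\eta>0$, and then $\epsilon_1>0$ much smaller than $\eta$. By (8), some $W$ has divergence less than $\alpha'$ and satisfies the constraints there with tolerance $\epsilon_1$. Put $b=\lceil\eta d\rceil$.

Draw $Y_q$ from $W(\cdot\mid z_q)$ for $q\le d-b$. The pairs $(z_q,Y_q)$ are independent with distribution $W$. So, w.h.p., the following hold over these coordinates:

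- the average of $h(Y_q)$ is within $2\epsilon_1$ of $\bar h_i$;
- the average of $(z_q-Y_q)^2$ is at most $D+2\epsilon_1$;
- the average log-density with respect to $F_i\otimes F_j$ is at most $\alpha'$.

By a change of measure, w.h.p. over $\mathbf z$, a point $\mathbf y$ of class $j$ has the first two properties with conditional probability at least $e^{-\alpha'd}/2$.

Given such first coordinates, set
$$u=b^{-1}\Big\{\sum_{q\le d}h(z_q)-\sum_{q\le d-b}h(y_q)\Big\}.$$
This vector lies in the affine hull of $h(\mathrm{supp}\,F_j)$, within $(2\epsilon_1+o(1))/\eta$ of $\bar h_i$. Hence $u\in U$.

If the last $b$ coordinates are drawn from $G_u$, their sum of $h$-values is within $\epsilon\sqrt d$ of $bu$ with probability bounded away from zero, uniformly in $u$. This follows from the central limit theorem along subsequences, since every centered normal distribution gives positive mass to each open ball around zero. Under $F_j$, the same event, with these coordinates restricted to $[-C,C]$, has probability at least $cC^{-b}$. These coordinates add only $O(\eta)$ to $\delta^2(\mathbf z,\mathbf y)$.

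For small $\eta$, a point of class $j$ is therefore $\epsilon$-close with conditional probability at least $e^{-\alpha''d}$, where $\alpha''<\alpha$. The number of such points is conditionally binomial, and its mean divided by $k$ tends to infinity. For the classic classifier, use the same argument with $b=0$. □

*Proof of Theorem 2* Lemma 1 holds trivially for the classic classifier, with $\delta^2(\mathbf z,\mathbf x)$ in place of $d^{p/2}S(\mathbf x)$.

In (a), choose $\epsilon$ by Lemma 2(b) for all $j\ne i$, and then $\epsilon'$ by Lemma 1. By Lemma 2(a), class $i$ has at least $k$ points that are $\epsilon'$-close. So all $k$ neighbors are $\epsilon$-admissible, and fewer than $k/2$ of them belong to other classes.

In (b), interchange the roles of the classes. Class $i$ then receives fewer than $k/(2J)$ votes, and it cannot win. □

*Proof of Theorem 3* The first case was covered at the start of Sect. 3, since the classes will have equal variances and different means. The construction has three steps.

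**Step 1: one reversal.** For a distribution $P$ on $\{-2,\ldots,2\}$, let $\bar P$ be its reflection, and put
$$g(\lambda)=\int\log(K_\lambda\bar P/K_\lambda P)\,dP.$$
Let $t=1/20$ and $\lambda'=\log20$. First take $P(2)=t^4$, $P(-1)=2t^3$ and $P(0)=w=1-t^4-2t^3$. At $\lambda'$, the ratio in $g$ equals one at $x=0$. At $x=2$ and $x=-1$ it is, respectively,
$$\frac{wt^4+2t^4+t^{20}}{wt^4+t^4+2t^{12}}>1.495\qquad\text{and}\qquad\frac{wt+2t^7+t^5}{wt+2t^3+t^{13}}>\frac1{1+2.01t^2}.$$
Thus $g(\lambda')>0.4t^4-4.02t^5>0$.

Perturb $P$ so that all five masses are positive and still $g(\lambda')>0$. Now $g$ is bounded, $g(\lambda)\to0$ as $\lambda\downarrow0$, and $g(\lambda)\to-\mathrm{KL}(P\|\bar P)<0$ as $\lambda\to\infty$. Choose $\lambda''>\lambda'$ with $g(\lambda'')<0$.

**Step 2: many reversals.** Choose probabilities $\pi_1,\ldots,\pi_M$, adding to one and increasing so fast that
$$\sup|g|\sum_{l<m}\pi_l<\tfrac12\pi_m\min\{g(\lambda'),-g(\lambda'')\}\quad\text{for every }m.$$
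Then choose scales $\ell_1>\cdots>\ell_M>0$, and put $\lambda_{2m-1}=\lambda'/\ell_m^2$ and $\lambda_{2m}=\lambda''/\ell_m^2$. If the scales decrease fast enough, the $\lambda_r$ increase, and
$$g^*(\lambda)=\sum_m\pi_mg(\lambda\ell_m^2)$$
is positive at $\lambda_r$ for odd $r$ and negative for even $r$.

Let $C$ take each of the values $\pm(2m-1),\pm2m$ with probability $\pi_m/4$, and let $H$ be its entropy. Set $s(C)=\ell_m$ on $\pm(2m-1)$ and $s(C)=-\ell_m$ on $\pm2m$. Write $P_1=P$ and $P_2=\bar P$. For large $L$, let $F_j$ be the distribution of
$$LC+s(C)\xi_j+(-1)^{j-1}/L,$$
where $\xi_j\sim P_j$ is independent of $C$. Then $F_1$ has mean $1/L$, and $F_2$ is its reflection. As $L\to\infty$,
$$-\int\log K_\lambda F_j\,dF_1\to\Phi_j(\lambda):=H-\sum_m\pi_m\int\log K_{\lambda\ell_m^2}P_j\,dP,$$
and $\Phi_1-\Phi_2=g^*$. Taking $\theta=\mathbf 0$ in (3) gives, for both classifiers,
$$R_{1j}(D)\ge\Phi_j(\lambda)-\lambda D-o(1).\tag{9}$$

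**Step 3: matching upper bounds.** Put $j(r)=2$ for odd $r$ and $j(r)=1$ for even $r$. Couple $X\sim F_1$ with a variable $Y$ on the support of $F_{j(r)}$ as follows. Use the same $C$ for both, and give the local variables $(\xi,\zeta)$ of $X$ and $Y$ the conditional probabilities
$$\frac{P(\xi)P_{j(r)}(\zeta)\,e^{-\lambda_rs(C)^2(\xi-\zeta)^2}}{K_{\lambda_rs(C)^2}P_{j(r)}(\xi)}.\tag{10}$$
Let $D_r=E\{s(C)^2(\xi-\zeta)^2\}$, and let $a_r$ be the divergence of this coupling from $F_1\otimes F_{j(r)}$. Neither depends on $L$, once $L$ is large. The Gibbs principle gives
$$a_r+\lambda D_r\ge\Phi_{j(r)}(\lambda)\ \text{ for all }\lambda\geq0,\quad\text{with equality at }\lambda_r.\tag{11}$$

By symmetry, $s(C)\xi$, $s(C)\zeta$, $Cs(C)\xi$ and $Cs(C)\zeta$ all have mean zero. All probabilities in (10) are positive. We can therefore perturb them linearly, keeping the distribution of $\xi$, so that $E\{s(C)\zeta\mid C\}$ increases by $u+vC$ for any small $u,v$.

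The choice $u=2\{j(r)-1\}/L$ gives $EY=EX$. The difference $EY^2-EX^2$ is then affine in $v$, with slope $2L\,EC^2+O(1)$ and value $O(1)$ at zero. So it vanishes for some $v=O(1/L)$. By (8), for both classifiers,
$$R_{1j(r)}(D_r+o(1))\le a_r+o(1).\tag{12}$$
For odd $r$, the resulting $Y$ charges every support point of $F_2$, and $h(\mathrm{supp}\,F_2)$ affinely spans $\mathbb R^2$. Hence $F_2$ can imitate $F_1$.

By (9) and (11), the curve of the other class is at least $a_r+|g^*(\lambda_r)|-o(1)$ at the point in (12). So, for fixed $\alpha_r\in(a_r,a_r+|g^*(\lambda_r)|)$ and large $L$, Theorem 2 shows that class 1 is lost for odd $r$ and recognized for even $r$. By reflection, the same holds for class 2.

Finally, (11) and the signs of $g^*$ give
$$\lambda_r(D_r-D_{r+1})<a_{r+1}-a_r<\lambda_{r+1}(D_r-D_{r+1}).$$
Therefore $D_r>D_{r+1}$ and $a_r<a_{r+1}$, so the $\alpha_r$ can be chosen in increasing order. □

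An affine change applied to all components does not affect the classifier. For Theorem 4, we may therefore assume that $F=F_1$ has mean zero and variance one.

For a distribution $W$ of $(X,Y)$ with $X\sim F$, let $I(W)$ be its mutual information and $W_2$ its second marginal. Put $r(W)=EXY/\sqrt{EY^2}$. We use the identity
$$\mathrm{KL}(W\|F\otimes G)=I(W)+\mathrm{KL}(W_2\|G).\tag{13}$$
Let $R(r)$ denote $R_{11}(2-2r)$ for NN-TRIPD when both class means are zero. This function is non-decreasing, and its constraints in (8) reduce, in the limit, to $EY^2=1$ and $EXY\ge r$.

**Lemma 3** *Suppose that $F$ is sub-Gaussian, and is neither normal nor uniform on $\{-1,1\}$. Then there is a $W$, with $Y$ taking finitely many values, such that $r(W)>0$ and $I(W)<R(r(W))$.*

*Proof of Lemma 3* Let $H_l$ be the orthonormal polynomials of the standard normal distribution, with positive leading coefficients. We use three classical facts (see Szegő 1975).

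- The Gauss–Hermite distribution $\Gamma_s$ puts positive masses on the $s$ zeros of $H_s$, and it has the normal moments up to order $2s-1$.
- The average of the squares of these zeros is $s-1$.
- For $|t|<1$, Mehler's formula holds:
$$M_t(x,y):=\frac1{\sqrt{1-t^2}}\exp\Big\{\frac{2txy-t^2(x^2+y^2)}{2(1-t^2)}\Big\}=\sum_{l\ge0}t^lH_l(x)H_l(y).$$

Since the normal distribution is determined by its moments, there is a smallest $m\ge3$ with $a=\int H_m\,dF\ne0$.

**Case 1: $F$ is not a Gauss–Hermite distribution.** We first find a finitely supported $G$ that has the normal moments below order $m$, and for which $b=\int H_m\,dG$ satisfies $ab>a^2$.

Suppose that $m$ is odd or $a>0$. Add to $\Gamma_m$ a mass $c|L|^{-m}$ at $L$. Restore the moments of orders $0,\ldots,m-1$ by changing the $m$ original masses by $O(1/|L|)$, which is possible because their Vandermonde matrix is invertible. As $|L|\to\infty$, we get $b\to c\,\mathrm{sign}(L)^m/\sqrt{m!}$. Suitable choices of $c$ and $L$ give $G$.

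Suppose instead that $m=2s$ and $a<0$. For distributions with the normal moments below order $m$, we have $EH_s^2=1+\gamma EH_m$, with a fixed $\gamma>0$. So $G=\Gamma_s$ has $b\le a$. Equality would put $F$ on the zeros of $H_s$, and its moments would then force $F=\Gamma_s$. Hence $b<a<0$, as required.

If $EXY=u$ and $EY^2=v$, then $E\log M_t(X,Y)$ equals
$$\ell_t(u,v)=-\tfrac12\log(1-t^2)+\frac{2tu-t^2(1+v)}{2(1-t^2)}.$$
As $F$ is sub-Gaussian, $\iint M_t\,dF\,dF$ is analytic near $t=0$, and it equals $1+a^2t^m+O(t^{m+1})$. The Gibbs principle and (8) give, uniformly in $r$, as $t\downarrow0$,
$$R(r)\ge\ell_t(r,1)-a^2t^m+O(t^{m+1}).\tag{14}$$

Now put $Z_t(x)=\int M_t(x,y)\,dG(y)$, and define
$$W(dx,dy)=\frac{M_t(x,y)}{Z_t(x)}F(dx)G(dy).$$
Since $G$ has bounded support, each $t$-derivative of $\log Z_t(x)$, $E(Y\mid x)$ and $E(Y^2\mid x)$ is bounded on $|t|\le1/2$ by a polynomial in $|x|$. Their Taylor expansions can therefore be integrated with respect to $F$.

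The expansion of $Z_t(x)$ begins with $1+bH_m(x)t^m$. Hence
$$\int\log Z_t\,dF=ab\,t^m+O(t^{m+1}).$$
For $1\le l<m$, the coefficient of $t^l$ in $E(Y^2\mid x)$ is a multiple of $H_l(x)$, which has mean zero under $F$. Thus $v=EY^2=1+O(t^m)$. Also $u=EXY=t+O(t^2)$, and so $r(W)=u+O(t^m)>0$. By (13),
$$I(W)\le\ell_t(u,v)-\int\log Z_t\,dF=\ell_t(r(W),1)-ab\,t^m+O(t^{m+1}).$$
Comparison with (14) proves the lemma for small $t$.

**Case 2: $F=\Gamma_s$ with $s\ge3$.** This distribution is not uniform, since its variance is $1\ne s-1$. Suppose that the conclusion of the lemma is false. We show that $F$ must then be uniform.

Fix $r\in(0,1)$. By compactness and strict convexity, the infimum defining $R(r)$ is attained at a unique $W_r$ with $EY^2=1$ and $EXY\ge r$. In fact $EXY=r$, since otherwise mixing with $F\otimes F$ would lower the divergence.

Consider any $W$ on $(\mathrm{supp}\,F)^2$ with first marginal $F$ and
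$$E(X-rY)^2\le1-r^2.\tag{15}$$
Then $2EXY\ge r(1+EY^2)$, so $r(W)\ge r$. Our supposition and (13) give
$$\mathrm{KL}(W\|F\otimes F)\ge R(r)+\mathrm{KL}(W_2\|F).\tag{16}$$
Since $W_r$ satisfies (15), its second marginal is $F$. By uniqueness, it is symmetric.

Moreover, (16) shows that $W_r$ minimizes the divergence subject to (15) alone. This constraint holds strictly for $Y=X$. Hence there is a Lagrange multiplier $\beta\ge0$ such that
$$W_r(x,y)=F(x)F(y)e^{-\beta(x-ry)^2}/Z(x),\tag{17}$$
where $F(x)$ denotes the mass at $x$ and $Z(x)$ is the normalizing factor. Symmetry implies that $Z(x)e^{\beta(1-r^2)x^2}$ is constant on the support.

Let $r\uparrow1$. Since $Z(x)\ge F(x)e^{-\beta(1-r)^2x^2}$, each off-diagonal mass in (17) is at most $e^{-c\beta}$, for a constant $c>0$. But $E(X-Y)^2=2(1-r)$. It follows that $\beta=O(\log\{1/(1-r)\})$, and so $\beta(1-r)\to0$.

Also $W_r(x,x)\to F(x)$, so (17) gives $Z(x)\to F(x)$. Therefore $F(x)$ is constant on the support, which is a contradiction. □

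*Proof of Theorem 4* Suppose first that $F$ is neither normal nor uniform on two points, and take $W$ from Lemma 3. Centering and rescaling $Y$ leaves $I(W)$ unchanged and does not decrease $r(W)$. So we may assume that $EY=0$ and $EY^2=1$.

Let $F_2=(1-\epsilon)W_2+\epsilon U$, where $U$ is uniform on $\{-2,0,2\}$. It has mean zero and variance greater than one, and it can imitate $F$. At $D=2-2r(W)$, (8) and (13) give, for small $\epsilon>0$,
$$R_{12}(D)\le I(W)-\log(1-\epsilon)<R_{11}(D).$$
By Theorem 2(b), class 1 is lost for every $\alpha$ between $R_{12}(D)$ and $R_{11}(D)$.

For the converse, define
$$\psi(r)=-\tfrac12\log(1-r^2)\qquad\text{or}\qquad\psi(r)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)},$$
according as $F$ is normal or uniform on $\{-1,1\}$. In both cases, $I(W)\ge\psi(r(W))$ for every $W$. For the normal distribution, this is the Gaussian rate-distortion bound, because the best multiple of $Y$ predicts $X$ with mean squared error $1-r(W)^2$. For the two-point distribution, put $T=E(X\mid Y)$. Then $I(W)=E\psi(T)$ and $ET^2\ge r(W)^2$, while $\psi(r)$ is convex and increasing in $r^2$.

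In both cases equality is attained, at each correlation $r\in[0,1)$, by a coupling whose marginals are both $F$. Hence $R_{11}(2-2r)\le\psi(r)$.

If $F_2$ differs from $F$ in mean or variance, then $\bar h_2\ne\bar h_1$. For a small positive multiple $\theta$ of $\bar h_1-\bar h_2$,
$$\kappa:=\theta^T\bar h_1-\log\int e^{\theta^Th}\,dF_2>0.$$
Under the constraints in (8), $\mathrm{KL}(W_2\|F_2)\ge\kappa-o(1)$ and $r(W)\ge r-o(1)$ as the tolerance tends to zero. So (13) gives
$$R_{12}(2-2r)\ge\psi(r)+\kappa.$$
Theorem 2(a) now covers every $\alpha$ in the normal case, and every $\alpha\le\log2$ in the two-point case.

It remains to consider the two-point case with $\alpha>\log2$. W.h.p., class 1 contains $(1+o(1))n2^{-d}$ exact copies of $\mathbf z$. Given $\mathbf z$, the expected number of copies in class 2 is $n\prod_qF_2(\{z_q\})$. This is $o(n2^{-d})$ w.h.p., because $\mathrm{KL}(F\|F_2)>0$. The term $\mathbf w=\mathbf x$ in (2) shows that $S(\mathbf x)=0$ exactly for the copies of $\mathbf z$. Uniform tie-breaking therefore selects class 1 w.h.p. □
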